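# The Limits of Leximin in Allocation of Indivisible Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Liu showed that the normalized leximin solution for additive chores is Pareto-optimal (PO) and proportional up to one chore (PROP1) for three or four agents, but not for five. We ask how much a different objective can achieve. We consider *own-cost objectives*, which rank allocations using only each agent's unlabeled list of costs and the part of that list she receives.

We first give a generalized leximin solution that is PO and proportional up to $k$ chores (PROP$k$) for $n\le 4k+2$ agents. In particular, it gives PROP1 for up to six agents. This threshold is exact among own-cost objectives that strictly prefer lower costs. We then drop that monotonicity assumption. If all optima of an own-cost objective are PO and PROP$k$ on every additive instance, then $k=\Omega\big(n(\log\log n/\log n)^3\big)$. Hence leximin is optimal among all own-cost objectives up to a polylogarithmic factor.

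## 1 Introduction

A common way to divide items fairly is to fix an objective and select an allocation that optimizes it. For goods with additive values, the Nash welfare gives a fair and efficient outcome for any number of agents [Caragiannis et al., 2019]. For chores, Chen and Liu [2020] proved that leximin on normalized costs is PROP1 and PO with three or four agents, and they gave a counterexample with five. They also generalized leximin by letting each agent score her bundle with an arbitrary objective tuple.

Their counterexample concerns just one choice of tuples. This raises a question: how fair can an efficient leximin solution be if its objective is chosen as well as possible?

We study this question for additive costs and for objectives that use only each agent's unlabeled costs, for her own bundle and for the whole set of chores. We answer it exactly for monotone objectives and up to a polylogarithmic factor otherwise. Both lower bounds allow the agents' scores to be combined in any way, not only by leximin.

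### 1.1 Related work

PROP1 was introduced by Conitzer et al. [2017], who also applied leximin to rescaled utilities. Plaut and Roughgarden [2020] added bundle size as a second coordinate of the leximin objective. The tuples of Chen and Liu [2020] extend that idea.

For additive chores, fair and efficient allocations exist for every number of agents. This was shown for PROP1 and PO by Brânzei and Sandomirskiy [2019] and by Aziz et al. [2020]. Mahara [2026] proved it for envy-freeness up to one chore (EF1) and PO. These proofs use rounding or fixed points, and they do not describe the fair allocations as optima of an objective.

Closest to our lower bounds is the work of Eckart et al. [2024]. They show that no weakly increasing function of the *unnormalized* costs guarantees PROP$k$ within a factor below $n$. They also show that the normalized $p$-mean gives EF1 and PO for two agents when $p\ge2$, and fails PROP1 when $n>2$ and $p<n$. These negative results do not cover other normalizations or objectives that look inside a bundle.

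Objectives of the latter kind can be efficient without being monotone. With positive costs, an allocation that minimizes the product of the assigned chore costs among allocations with the same bundle sizes is PO [Teh, 2026, Lemma 1]. So when there are at most $kn$ chores, minimizing this product over bundles of size at most $k$ is PO and PROP$k$. A lower bound for monotone objectives therefore does not settle the general question.

### 1.2 Our contribution

All results are for additive chores.

- In Section 2, we define own-cost objectives. They include every generalized leximin solution whose tuples depend only on the agent's own costs and not on the names of the chores.
- In Section 3, we construct a leximin solution that is PO and satisfies PROP$k$ within a factor $\alpha\ge1$ whenever $n\le\alpha(4k+2)$. No monotone own-cost objective does so for larger $n$. For exact PROP1, the limit is six agents.
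- In Section 4, we show that any own-cost objective whose optima are all PO and PROP$k$ needs $k=\Omega\big(n(\log\log n/\log n)^3\big)$. This nearly matches the value $\lceil (n-2)/4\rceil$ from Section 3.

## 2 Model

There is a set $\mathcal N$ of $n$ agents and a set $\mathcal M$ of $m$ indivisible chores. Agent $i$ has an additive cost function $c_i\ge0$ with $c_i(\mathcal M)>0$. Her *share* is $c_i(\mathcal M)/n$. An *allocation* $A=(A_1,\dots,A_n)$ partitions $\mathcal M$ into possibly empty bundles.

### 2.1 Fairness notions

Throughout, $k\ge1$ is an integer and $\alpha\ge1$ is real.

**Definition 1 (PROP$k$).** A bundle is *$\alpha$-PROP$k$* for agent $i$ if, after deleting at most $k$ of its chores, it costs her at most $\alpha$ times her share. An allocation is $\alpha$-PROP$k$ if every bundle is $\alpha$-PROP$k$ for its owner. We omit $\alpha$ when $\alpha=1$.

**Definition 2 (PO).** An allocation is *Pareto-optimal* if no other allocation lowers some agent's cost while raising nobody's cost.

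### 2.2 The leximin solution and own-cost objectives

In the generalized leximin solution of Chen and Liu [2020], agent $i$ assigns a tuple $f_i(S)\in\mathbb R^d$ to each bundle $S$, and tuples are ordered lexicographically. The solution maximizes the smallest of the tuples $f_i(A_i)$, then the next smallest, and so on. We use one property of this order.

> **(L)** Suppose $B$ differs from $A$ only on a set $I$ of agents, and some $i\in I$ satisfies $f_\ell(B_\ell)>f_i(A_i)$ for all $\ell\in I$. Then $A$ is not a leximin allocation.

Indeed, the tuples of agents outside $I$ cancel in the comparison, and the smallest remaining tuple is larger in $B$.

Our lower bounds apply to a wider class of rules.

**Definition 3 (own-cost objective).** The *record* of an allocation $A$ is the list $((D_1,X_1),\dots,(D_n,X_n))$. Here $D_i$ is the multiset of agent $i$'s costs for all chores, and $X_i$ is the multiset of her costs for the chores in $A_i$.

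An *own-cost objective* for $n$ agents is a total preorder on records. An allocation is *optimal* if its record is greatest among the allocations of the instance. The objective *guarantees* a property if every optimal allocation of every instance has that property.

The class contains every leximin solution in which $f_i(S)$ is determined by $D_i$ and the multiset of $i$'s costs in $S$. It also contains all functions of the raw or normalized costs, and constrained rules such as minimizing total cost subject to PROP1. We assume no continuity, separability or symmetry between agents. What an own-cost objective cannot see is how different agents' costs line up on the same chore.

**Definition 4 (monotone objective).** An own-cost objective is *monotone* if, between two records with the same $D_1,\dots,D_n$, it strictly prefers one in which every agent's total cost is weakly lower and some agent's is strictly lower.

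Every monotone objective guarantees PO.

## 3 PROP$k$ and PO allocation of chores for up to $4k+2$ agents

Rescale costs so that $c_i(\mathcal M)=n$ for all $i$, which makes every share equal to $1$. Call a bundle *bad* for $i$ if it is not $\alpha$-PROP$k$ for her. Define

$$\rho_i(y)=\min\{|T| : T\subseteq\mathcal M \text{ is bad for } i,\ c_i(T)\le y\},$$

with $\rho_i(y)=m+1$ if there is no such $T$. Our objective regards an agent as worse off when fewer chores suffice to form a bad bundle within her current cost.

**Theorem 1.** *Let $f_i(S)=\big(\rho_i(c_i(S)),\,-c_i(S)\big)$. The leximin solution with respect to $\mathbf f$ is a monotone own-cost objective. If $n\le\alpha(4k+2)$, it guarantees PO and $\alpha$-PROP$k$ for additive chores.*

*Proof.* The function $\rho_i$ is determined by $D_i$ and is nonincreasing. Hence $f_i(S)$ is a strictly decreasing function of $c_i(S)$. The objective is therefore monotone and guarantees PO.

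Let $A$ be a leximin allocation, and suppose that $A_i$ is bad for $i$. Put

$$a=\rho_i(c_i(A_i)),\qquad t=\frac{\alpha a}{a-k}.$$

Every bad bundle has more than $k$ chores of positive cost, so $a>k$. The chores of $A_i$ with positive cost for $i$ form a bad bundle, so there are at least $a$ of them. Fix a set $S$ of exactly $a$ such chores.

For each agent $\ell$, let $\tau_\ell$ be her least cost for a bundle that is bad for her and has at most $a$ chores. Set $\tau_\ell=\infty$ if there is none. Deleting the $k$ costliest of $b>k$ chores leaves at most a $(b-k)/b$ fraction of their cost. A bad bundle of size $b\le a$ thus costs more than $\alpha b/(b-k)\ge t$, and so

$$\tau_\ell>t. \tag{1}$$

If $c_\ell(X)<\tau_\ell$, then $\rho_\ell(c_\ell(X))>a$, and hence $f_\ell(X)>f_i(A_i)$. Property (L) now gives the following.

> **(∗)** There is no reallocation in which $i$'s bundle changes only by losing a chore of $S$, and every other agent $\ell$ whose bundle changes ends with cost below $\tau_\ell$.

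**Step 1: Every agent $\ell\ne i$ has a chore $o_\ell\in S$ with $c_\ell(o_\ell)<\tau_\ell$.**

Suppose not. Then $\tau_\ell$ is finite. Let $T$ be a bad bundle attaining it. Since $T$ has at least two chores of positive cost, each chore of $T$ costs $\ell$ less than $\tau_\ell$. Thus $T$ is disjoint from $S$, and

$$n=c_\ell(\mathcal M)\ge(a+1)\tau_\ell>\alpha\,\frac{a(a+1)}{a-k}\ge\alpha(4k+2).$$

The last inequality holds because $a$ is an integer and

$$a(a+1)-(4k+2)(a-k)=(a-2k)(a-2k-1)\ge0.$$

This contradicts the assumption on $n$.

**Step 2: Counting the costs of an agent who envies nobody.**

As in Chen and Liu's proof, PO implies that some agent $j$ satisfies $c_j(A_j)\le c_j(A_\ell)$ for all $\ell$. Otherwise, rotating bundles along an envy cycle would be a Pareto-improvement. Let $x=c_j(A_j)$. Then $x\le1$. Since $c_i(A_i)>1$, we have $j\neq i$.

We apply (∗) to two reallocations.

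1. Agent $j$ takes a chore $o\in S$. By (∗), $x+c_j(o)\ge\tau_j$.
2. For $\ell\notin\{i,j\}$, agent $j$ takes all of $A_\ell$, and $\ell$ receives only $o_\ell$. By Step 1 and (∗), $x+c_j(A_\ell)\ge\tau_j$.

By (1), each chore of $S$ costs $j$ more than $t-x$. Each bundle $A_\ell$ with $\ell\notin\{i,j\}$ costs her at least $\max\{x,t-x\}$. Summing her costs gives

$$n>h(x):=x+a(t-x)+(n-2)\max\{x,t-x\}. \tag{2}$$

We show that $h(x)\ge n$, which contradicts (2).

**Case 1: $a\ge n-1$.** Using $x\le1$ and $t-1\ge k/(a-k)$,

$$h(x)\ge at-(a-n+1)x\ge n-1+a(t-1)>n.$$

**Case 2: $a\le n-2$.** The function $h$ decreases up to $t/2$ and increases afterwards. Hence

$$h(x)\ge h(t/2)=\alpha\,\frac{a(n-1+a)}{2(a-k)}. \tag{3}$$

Let $\nu=n/\alpha$, so that $\nu\le n$ and $\nu\le4k+2$. Then

$$a(n-1+a)-2\nu(a-k)\ \ge\ a(a-1)-\nu(a-2k).$$

The right side is nonnegative if $a\le2k$. If $a=2k+e$ for an integer $e\ge1$, it is at least

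$$a(a-1)-(4k+2)e=e^2-3e+2k(2k-1)\ge(e-1)(e-2)\ge0.$$

So (3) gives $h(x)\ge\alpha\nu=n$. ∎

### 3.1 Limitations of monotone objectives

The bound in Theorem 1 is exact. Our example builds on the five-agent example of Chen and Liu, in which one agent finds a whole group of chores cheaper than the others find any one of them. We also give all agents the same multiset of costs, so that no choice of normalization can tell them apart.

**Theorem 2.** *Let $n>\alpha(4k+2)$. For every monotone own-cost objective, there is an additive instance in which no optimal allocation is $\alpha$-PROP$k$.*

*Proof.* Choose $\varepsilon>0$ with $n>\alpha(4k+2+2\varepsilon)$. There are three groups $P,Q,R$ of $2k$ chores each. For each agent $i$, instance $I_i$ has the following costs per chore.

| | $P$ | $Q$ | $R$ |
|---|---|---|---|
| Agent $i$ | $1$ | $2k+\varepsilon$ | $0$ |
| Every other agent | $2k+\varepsilon$ | $0$ | $1$ |

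In all these instances, every agent has the same multiset of costs. Its sum is $k(4k+2+2\varepsilon)$, so $\alpha$ times the share is less than $k$.

In $I_i$, let $A^i$ give $P\cup R$ to agent $i$ and $Q$ to some other agent. Then $i$ pays $2k$ and everyone else pays $0$. Choose $i$ so that the record of $A^i$ is greatest among those of $A^1,\dots,A^n$.

Let $B$ be an $\alpha$-PROP$k$ allocation of $I_i$. Agent $i$ cannot hold all of $P$, since her cost after deleting $k$ chores would be at least $k$. So some $j\ne i$ pays more than $2k$ in $B$. By monotonicity, the record of $B$ is strictly below that of $A^j$, and hence strictly below that of $A^i$. Thus $B$ is not optimal in $I_i$. ∎

Theorems 1 and 2 show that the best PROP$k$ factor of a monotone own-cost objective is exactly $\max\{1,\,n/(4k+2)\}$, and that a leximin solution attains it.

## 4 A nearly linear lower bound for all own-cost objectives

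We now drop monotonicity.

**Theorem 3.** *Let $g\ge9$ and $L\ge2$ be integers, let $k=g^{L-1}$, and let $n\ge3(g+9)^{L+2}$. No own-cost objective for $n$ agents guarantees both PO and PROP$k$. This holds even for additive instances in which all agents have the same multiset of positive integer costs.*

We will construct a finite, nonempty set of *trapped* records with the following property.

> **(T)** For every trapped record there is an instance in which some allocation with that record is not PO, while every allocation that is PO and PROP$k$ has a trapped record.

The objective then fails on the instance belonging to its favorite trapped record.

The idea behind (T) is to offer an exchange of one expensive chore for many cheap ones. A PO allocation must leave no such exchange available. It can do so by passing chores to outsiders, who find them very expensive, or by piling more chores on the current holders. The second option concentrates chores on ever fewer agents, and PROP$k$ eventually forbids it.

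*Proof.* Set

$$K=gk=g^L,\qquad q=g+9,\qquad r=(g+3)K,\qquad m=n(g+5)K,$$

and let $w_t=(q-1)q^t$ for $0\le t\le L+1$. Note that $q\le K\le n$.

In every instance below, each agent's costs form the same multiset $D$ of size $m$. It contains

- $r+K$ copies of each of $w_0,\dots,w_L$,
- $2K$ copies of $w_{L+1}$,
- the value $1$ in all remaining places.

A chore is a *unit* for an agent if it costs her $1$, and *heavy* for her otherwise. The heavy entries of $D$ sum to

$$(g+4)K(q^{L+1}-1)+2K(q-1)q^{L+1}<3Kq^{L+2}\le nK.$$

So $D$ is well defined and has more than $n(g+4)K$ units. The common share $s$ satisfies

$$(g+5)K\le s<(g+6)K.$$

**Step 1: Two facts about PROP$k$ allocations.**

**(a)** *Every agent holds fewer than $K$ chores that are heavy for her.*

Otherwise, her cost after deleting $k$ chores would be at least

$$(K-k)w_0=(g+7-8/g)K>s.$$

**(b)** *For every set $G$ of at most $K$ agents, some agent outside $G$ holds at least $r$ of her units.*

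All costs are at least $1$, so every bundle has at most $s+k<(g+7)K$ chores. The agents in $G$ therefore hold fewer than $(g+7)K^2\le q^{L+1}K\le nK$ chores. Some other agent holds at least $(m-nK)/n=r+K$ chores. By (a), at least $r$ of them are units for her.

**Step 2: The trapped records.**

Call an allocation *trapped* if it is PROP$k$ and satisfies at least one of the following conditions. Each chore is counted at its cost to its holder.

- **(C$_t$)**, for some $1\le t\le L$: a set of at most $g^t$ agents together holds at least $K$ chores at cost $w_t$.
- **(C$_*$)**: some agent $j$ holds at least $2K$ units, and there are $K$ chores each of which is held either by $j$ at cost $w_0$ or by another agent at cost $w_{L+1}$.

Being trapped depends only on the record. Since $D$ is fixed, there are finitely many trapped records.

At least one exists. Give each agent $(g+5)K$ chores, all units for her, except that $K$ agents each have one chore of cost $w_L$. Fill in each agent's other costs from $D$. This allocation is PROP$k$ and satisfies (C$_L$).

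**Step 3: Proof of (T).**

Let $A$ be trapped. We build a new instance on the same chores as follows.

1. Each agent keeps her costs for her own bundle in $A$.
2. We prescribe her costs for the chores she does not own in two sets $Z$ and $U$, specified below.
3. Her remaining costs are the unused entries of $D$, in any order.

In both cases below, we prescribe for each agent at most $K$ copies of $w_{L+1}$, at most $r$ copies of any other heavy value, and no new units. By (a), her own bundle uses fewer than $K$ copies of each heavy value. So $D$ has enough copies, and $A$ has the same record in the new instance.

**Case 1: $A$ satisfies (C$_t$).**

Let $G$ be a set of at most $g^t\le K$ agents that holds a set $Z$ of $K$ chores at cost $w_t$. By (b), some agent $j\notin G$ holds a set $U$ of $r$ units. Use the following costs.

| | $z\in Z$ | $u\in U$ |
|---|---|---|
| Agent $j$ | $w_0$ | $1$ |
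| An agent in $G$ | $w_t$ if she owns $z$ in $A$, otherwise $w_{L+1}$ | $w_{t-1}$ |
| Any other agent | $w_{L+1}$ | $w_L$ |

Consider any allocation in which some $z\in Z$ is with its owner in $A$, and $j$ holds at least $q$ chores of $U$. Exchange $z$ for $q$ of these chores. The owner's cost is unchanged, since $qw_{t-1}=w_t$. Agent $j$'s cost falls by $q-w_0=1$. So no such allocation is PO. In particular, $A$ is not PO.

Now let $B$ be PO and PROP$k$ in this instance. There are three possibilities.

1. *Agent $j$ holds at least $2K$ chores of $U$.* Since $2K\ge q$, no chore of $Z$ is with its owner in $A$. Each is held by $j$ at cost $w_0$ or by someone else at cost $w_{L+1}$. So $B$ satisfies (C$_*$).

2. *The agents outside $G\cup\{j\}$ hold at least $K$ chores of $U$.* Any $K$ of these chores are held at cost $w_L$ by at most $K=g^L$ agents. So $B$ satisfies (C$_L$).

3. *Neither of these holds.* Then $G$ holds more than $r-3K=gK$ chores of $U$, each at cost $w_{t-1}$. Split $G$ into at most $g$ groups of at most $g^{t-1}$ agents. One group holds at least $K$ of these chores. If $t=1$, this group is a single agent, which contradicts (a). So $t\ge2$, and $B$ satisfies (C$_{t-1}$).

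In each possibility, $B$ is trapped.

**Case 2: $A$ satisfies (C$_*$).**

Let $j$ be the agent and $Z$ the set of $K$ chores in that condition. Let $U$ be a set of $2K$ units held by $j$. Use the following costs, which agree with the owners' costs in $A$.

| | $z\in Z$ | $u\in U$ |
|---|---|---|
| Agent $j$ | $w_0$ | $1$ |
| Any other agent | $w_{L+1}$ | $w_L$ |

By (a), every PROP$k$ allocation gives some $z\in Z$ to an agent other than $j$. Suppose $j$ holds at least $q$ chores of $U$. Exchanging $z$ for $q$ of them leaves the other agent's cost unchanged and lowers $j$'s cost by $1$. In particular, $A$ is not PO.

It also follows that, in any PO and PROP$k$ allocation $B$, agent $j$ holds fewer than $q\le K$ chores of $U$. The other agents then hold at least $K$ chores of $U$ at cost $w_L$. So $B$ satisfies (C$_L$) and is trapped. This proves (T).

**Step 4: Every objective fails.**

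Suppose an own-cost objective guarantees PO and PROP$k$. Choose a trapped record that it ranks highest among the trapped records. Take the instance given by (T), and let $A$ be an allocation with that record that is not PO.

Let $B$ be optimal in this instance. Then $B$ is PO and PROP$k$, so its record is trapped. By our choice, the record of $A$ ranks at least as high as that of $B$. Hence $A$ is optimal too, a contradiction. ∎

Any tie-breaking order on records can be made part of the objective, so it does not avoid Theorem 3. The theorem does not cover tie-breaking that inspects the whole instance. No such theorem could, since one may declare all allocations tied and then choose one that is PROP1 and PO.

### 4.1 Dependence on the number of agents

**Theorem 4.** *Let $k^*(n)$ be the least $k\geq 1$ for which some own-cost objective guarantees PO and PROP$k$ for $n$ agents with additive chores. There is a constant $\gamma>0$ such that, for all sufficiently large $n$,*

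$$\gamma\, n\left(\frac{\log\log n}{\log n}\right)^{3}\le k^*(n)\le\left\lceil\frac{n-2}{4}\right\rceil .$$

*Proof.* The upper bound is Theorem 1 with $\alpha=1$.

For the lower bound, let $d$ be the largest integer with $3(d+9)^d\le n$. Let $g$ be the largest integer with $3(g+9)^d\le n$. For large $n$ we have $g\ge d\ge9$. A PROP$k$ allocation is also PROP$k'$ for every $k'\ge k$, so Theorem 3 with $L=d-2$ gives $k^*(n)>g^{d-3}$.

By the maximality of $g$, and since $d\le g$,

$$n<3(g+10)^d\le3e^{10}g^d.$$

Thus $k^*(n)>n/(3e^{10}g^3)$.

By the maximality of $d$, we have $(g+9)^d\le n/3<(d+10)^{d+1}$, so $g=O(d)$. Finally, $d^d\le n$ gives $d=O(\log n/\log\log n)$. ∎

For additive costs, envy-freeness up to $k$ chores implies PROP$k$, by averaging an agent's envy inequalities over all $n$ bundles. The lower bound of Theorem 4 therefore holds for that notion as well.

## 5 Conclusion and future work

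For additive chores, a suitable objective tuple extends the PROP1 and PO guarantee of leximin from four agents to six. More generally, it gives PROP$k$ and PO for up to $4k+2$ agents, and no monotone own-cost objective goes further. Without monotonicity, an own-cost objective that guarantees PO must still allow a nearly linear number of chores to be deleted, even though a PROP1 and PO allocation always exists.

We have not closed the polylogarithmic gap in Theorem 4. It remains open whether $k^*(n)=\Theta(n)$, and whether a non-monotone own-cost objective can guarantee PROP1 and PO for seven agents.
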